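# Size limits for convex hull formulations of storage devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pumped storage plant in which $n$ units share one reservoir and each unit has minimum and maximum levels of pumping and generation. We ask how many inequalities a linear formulation of its convex hull needs over $T$ intervals when auxiliary variables are allowed. Let $r\le 4n$ be the rank, over the rationals, of the changes in state-of-charge produced at the operating limits. For every fixed plant, $O(T^r)$ inequalities suffice. We prove that $T^{r-o(1)}$ are necessary for the worst initial state-of-charge, under two conditions: the capacity exceeds four times the largest of these changes, and, if $r=2$, some minimum level lies strictly between zero and the corresponding maximum. When the changes are algebraic or generic, the bound holds for every initial state-of-charge. With this much capacity, a generic single unit has exponent four, or three if its pump runs at fixed power, and $n$ generic units have exponent $4n$. The same lower bounds occur for rational data of $O(\log T)$ bits chosen for the horizon.

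*Key words:* pumped storage, convex hull, extension complexity, multi-turbine reservoirs

## 1. Introduction

A pumped storage hydroelectric (PSH) unit can pump, generate, or be off, and its state-of-charge (SOC) must stay within limits. Baldick, Chen, and Huang [1] model such a unit with two binary variables per interval. They tighten the SOC constraints while keeping the formulation linear in size, and they show that its relaxation still has fractional vertices. They suggest that the convex hull has no compact representation, and they leave reservoirs with several turbines for future work.

The limit of any such tightening is a formulation of the convex hull itself. Bansal and Günlük [2] showed that, for one unit with constant limits, auxiliary variables give such a formulation of polynomial size. A unit commitment model could absorb a formulation of nearly linear size, but hardly one of degree three or four. The degree therefore decides how far the approach of [1] can be taken.

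This paper determines the degree, subject to two assumptions. Call the SOC change caused by running one unit at one of its limits for one interval a *rate*. Let $r$ be the dimension of the rational vector space spanned by the rates.

- Every fixed plant has a convex hull formulation with $O(T^r)$ inequalities (Theorem 1). This refines the known network approach.
- Suppose that the capacity exceeds four times the largest rate and that, if $r=2$, some lower limit is strictly between zero and its upper limit. Then, for the worst initial SOC, every linear formulation of the hull has at least $T^{r-o(1)}$ inequalities (Theorem 2). This is the main result.
- Under the same assumptions, the lower bound holds for every initial SOC if the rates are algebraic or generic (Corollary 1). It also carries over to rational data of logarithmic length that depend on $T$ (Corollary 2).

Thus each independent operating limit costs one factor of $T$. The lower bound already applies to the single-unit model of [1], without ramping, inflows, self-discharge, or time-varying limits.

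Section 2 reviews earlier work and Section 3 sets up the model. Section 4 derives the upper bound from the vertex structure, and Section 5 proves the lower bounds. Section 6 gives examples and Section 7 lists open questions. The construction of the faces used in Section 5 is in the Appendix.

## 2. Literature survey

### 2.1. Storage and warehouse formulations

Convex hulls for a single interval of storage operation are given by Pozo [14] and by Elgersma et al. [7]. For many intervals, Wolsey and Yaman [17] obtain flow formulations of the warehouse problem from its extreme points. Bansal and Günlük add trading limits [2] and several vendors [3]. Section 4 follows their method, with a count of nodes and arcs sharp enough to meet our lower bound. Yang, Pan, and Hesamzadeh [18] give an exact formulation, possibly of exponential size, for a PSH model that includes ramping. These formulation results are upper bounds. We know of no published superlinear lower bound on extended formulations of the model in [1].

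### 2.2. Lower bounds on formulation size

Yannakakis [19] related formulation size to non-negative rank. Fiorini et al. [9] obtained exponential bounds from squares of linear forms, and Kaibel and Weltge [11] gave a short inductive proof. Faenza, Muñoz, and Pokutta [8] show that formulations based on treewidth are nearly optimal for specially constructed sets. Nearly matching polynomial bounds for a given model are less common. A recent example is the spanning tree polytope [13].

We borrow three ideas. The induction in Lemma 2, which enlarges a set of forbidden inner products, is modeled on Frankl and Rödl [10] and Sgall [16]. Kwan, Sauermann, and Zhao [12] applied Sgall's theorem to non-negative rank using polynomials of growing degree, whereas we need degree two. Theorem 2 recovers the square of a polynomial of degree below $r$ from $2r-1$ values, as in the multiplication protocol of Ben-Or, Goldwasser, and Wigderson [5]. It also packs vectors into integers without carries, as Behrend [4] did.

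## 3. Definitions and assumptions

For a positive integer $N$, write $[N]=\{0,\dots,N-1\}$. Unless stated otherwise, constants in $O(\cdot)$ depend on the plant but not on the horizon or the initial SOC.

### 3.1. Feasible operating region

Unit $i=1,\dots,n$ has conversion factors $\alpha_i,\beta_i>0$ and limits $0\le\underline p_i\le\overline p_i$ and $0\le\underline g_i\le\overline g_i$, with $\overline p_i,\overline g_i>0$. We measure SOC from its minimum and write $C$ for the capacity. These data define a *plant*. Given $s_0\in[0,C]$, a *schedule* is a vector $(p,g,u,v)$ that satisfies, for all $i$ and $t=1,\dots,T$,

$$\underline p_iu_{it}\le p_{it}\le\overline p_iu_{it},\qquad \underline g_iv_{it}\le g_{it}\le\overline g_iv_{it},\tag{1}$$

$$u_{it},v_{it}\in\{0,1\},\qquad u_{it}+v_{it}\le1,\tag{2}$$

$$s_t=s_{t-1}+\sum_{i=1}^n(\alpha_ip_{it}-\beta_ig_{it}),\qquad 0\le s_t\le C.\tag{3}$$

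Let $P(T,s_0)$ be the convex hull of the schedules. For $n=1$ it is the convex hull of the set $\mathbb S$ of [1].

### 3.2. Rates and rank

The *pumping rates* are the non-zero numbers among $\alpha_i\underline p_i$ and $\alpha_i\overline p_i$. The *generating rates* are the non-zero numbers among $\beta_i\underline g_i$ and $\beta_i\overline g_i$. Let $\nu$ be the largest rate.

The rates generate an additive group $\Lambda\subset\mathbb R$. Its rank $r$ is the *rank of the plant*, and $1\le r\le4n$. Fix a $\mathbb Z$-basis $\omega_1,\dots,\omega_r$ of $\Lambda$. For $\lambda=\sum_i m_i\omega_i$, put $\|\lambda\|=\sum_i|m_i|$. The notation $|\lambda|$ means the ordinary absolute value.

### 3.3. Basic assumptions

Only the lower bounds use the following.

**Assumption 1.** $C>4\nu$.

**Assumption 2.** If $r=2$, then some unit has $0<\underline p_i<\overline p_i$ or $0<\underline g_i<\overline g_i$.

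With hourly intervals, Assumption 1 says that no single unit can fill or drain the reservoir in four hours. Assumption 2 places no restriction on plants of any other rank.

### 3.4. Formulation size

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Variables, equations, and non-zeros are not counted. We use two standard facts [19, 9].

**(F1)** A face of $P$ has extension complexity at most $\operatorname{xc}(P)$.

**(F2)** Take finitely many affine functions that are non-negative on $P$ and finitely many points of $P$. The matrix of their values has non-negative rank at most $\operatorname{xc}(P)+1$.

Here the non-negative rank is the least number of non-negative rank-one matrices that sum to the given matrix.

## 4. Vertex structure

### 4.1. States-of-charge at vertices

Let $\Sigma_T$ consist of the numbers in $[0,C]$ of the form $\sigma+\sum_a m_aa$. Here $\sigma\in\{0,s_0,C\}$, the sum is over the distinct rates, and the $m_a$ are integers with $|m_a|\le2nT$. Call $p_{it}$ or $g_{it}$ *free* if its commitment variable is one and it lies strictly between its limits. The next lemma is the familiar extreme point argument [17, 2, 3].

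**Lemma 1.** *At a vertex of $P(T,s_0)$, each interval has at most one free variable, and $s_t\in\Sigma_T$ for every $t$.*

*Proof.* Call a time $\tau$ *anchored* if $\tau=0$ or $s_\tau\in\{0,C\}$. If two distinct free variables belong to intervals $t\le t'$, then some $\tau$ with $t\le\tau<t'$ is anchored. Otherwise a small amount of SOC could be shifted between them in either direction. In particular $t<t'$. Similarly, a free variable in interval $t$ is followed by an anchored time $\tau\ge t$.

Fix $t$, and let $\tau\le t$ be the latest anchored time. If intervals $\tau+1,\dots,t$ have no free variable, then summing (3) from $\tau$ gives $s_t\in\Sigma_T$. Otherwise there is a next anchored time $\tau'>t$, and intervals $t+1,\dots,\tau'$ have no free variable. Summing backward from $\tau'$ gives the result. Q.E.D.

### 4.2. A network formulation

**Theorem 1.** *Every plant of rank $r$ satisfies $\operatorname{xc}(P(T,s_0))=O(T^r)$, uniformly in $s_0$. If the plant has $m$ distinct rates, then also $\operatorname{xc}(P(T,s_0))\le c_n(1+C/\nu)T^m$, where $c_n$ depends only on $n$.*

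*Proof.* The sums defining $\Sigma_T$ have coordinates of size $O(T)$ in the basis $\omega$. Once $\sigma$ and $r-1$ coordinates are fixed, membership in $[0,C]$ leaves $O(1)$ choices for the last coordinate. Hence $|\Sigma_T|=O(T^{r-1})$. Fixing instead all $m_a$ except $m_\nu$ gives
$$|\Sigma_T|\le3(4nT+1)^{m-1}(1+C/\nu).$$
It suffices to give a formulation whose size is at most $T|\Sigma_T|$ times a constant depending only on $n$.

The operating points of one interval that have at most one free variable are covered by a number of segments that depends only on $n$. On each segment, the SOC change $\delta$ ranges over an interval $[\delta_0,\delta_0+h]$, and the operating point has the form $x^0+\delta x^1$.

Create a node $(t,s)$ for each $0\le t\le T$ and $s\in\Sigma_T$, and join all nodes $(T,s)$ to a sink. For each $t\ge1$ and each segment, add arcs as follows. Labels are vectors in the coordinates of interval $t$, and unlabeled arcs carry zero.

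If $h=0$, join $(t-1,s)$ to $(t,s+\delta_0)$ whenever both exist, and label the arc with the operating point.

If $h>0$, divide $\mathbb R$ into blocks $[kh,(k+1)h)$ and make two new copies of $\Sigma_T$. In the first, link consecutive elements of each block in increasing order. In the second, link them in decreasing order. The window $[s+\delta_0,s+\delta_0+h]$ is the union of an upper part of one block and a lower part of the next.

- Join $(t-1,s)$ to the least element of that upper part in the first copy, and to the greatest element of that lower part in the second copy, when they exist. Label these arcs $x^0-sx^1$.
- Join each copy of $s'$ to $(t,s')$, with label $s'x^1$.

These arcs lead from $(t-1,s)$ to $(t,s')$ exactly when $s'-s\in[\delta_0,\delta_0+h]$. The labels on the way sum to $x^0+(s'-s)x^1$.

Thus the labels on any path from $(0,s_0)$ to the sink sum to a schedule. By Lemma 1, every vertex arises in this way. The unit flow polytope of this acyclic network therefore maps onto $P(T,s_0)$. It needs one inequality per arc, and there are at most $6|\Sigma_T|$ arcs per interval and segment. Q.E.D.

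## 5. Lower bounds

### 5.1. Two lemmas

The first lemma supplies a matrix of large non-negative rank.

**Lemma 2.** *For each integer $M\ge2$ there are positive integers $\Delta$ and $\theta$ with the following property. Let $D\ge1$ and $Z\subseteq[M]^D$. Let $Q$ have rows $(w,c)\in[M]^D\times\{0,\dots,M^2D\}$, columns $z\in Z$, and entries $(w\cdot z-c+\Delta)^2$. Then the non-negative rank of $Q$ is at least*
$$\frac{|Z|}{2^D(1+M^2D)^{\theta}}.$$

*Proof.* Put $V=M^2$, $\Delta=V!$, and $h=V\Delta$. In dimension $d\ge0$, consider rows $(w,c)$ and columns $(z,o)$, both in $[M]^d\times\mathbb Z$. The *value* of a row and a column is $w\cdot z+o-c$. Let $\phi$ and $\psi$ be finitely supported non-negative functions on rows and columns, respectively. Let $I(\phi,\psi)$ be the sum of $\phi(w,c)\psi(z,o)$ over the pairs of value zero.

Say that $(\phi,\psi)$ has *order* $j$ if there are $k_1,\dots,k_j\in\{1,\dots,V\}$ such that no pair in $\operatorname{supp}\phi\times\operatorname{supp}\psi$ has its value in
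$$U=\Big\{-\Delta+\sum_{i\in S}k_i:\ S\subseteq\{1,\dots,j\}\Big\}.$$
We claim that order $j\le h$ implies
$$I(\phi,\psi)\le(2M)^{d/2}(1+Vd)^{h-j}\|\phi\|_2\|\psi\|_2.\tag{4}$$

We use downward induction on $j$ and, for each $j$, induction on $d$. If $j=h$, some $k$ occurs at least $\Delta$ times. Since $k$ divides $\Delta$, we have $0\in U$ and so $I=0$. If $d=0$, then (4) is the Cauchy–Schwarz inequality.

Now let $j<h$ and $d\ge1$. Assign each $(z,o)\in\operatorname{supp}\psi$ to the least $k\in\{1,\dots,V\}$ for which $(z,o-k)\in\operatorname{supp}\psi$, or to $0$ if there is no such $k$. This splits $\psi$ as $\psi_0+\dots+\psi_V$. For $k\ge1$, the values of $(\phi,\psi_k)$ avoid both $U$ and $U+k$, so this pair has order $j+1$. Therefore
$$\sum_{k=1}^V I(\phi,\psi_k)\le V(2M)^{d/2}(1+Vd)^{h-j-1}\|\phi\|_2\|\psi\|_2.\tag{5}$$

To treat $\psi_0$, eliminate the last coordinate. For $x\in[M]$, define
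$$\phi^x(w',c)=\phi((w',x),c),\qquad\psi^x(z',o)=\sum_{y\in[M]}\psi_0((z',y),o-xy).$$
Values are preserved. Hence each $(\phi^x,\psi^x)$ has order $j$ in dimension $d-1$, and $I(\phi,\psi_0)=\sum_xI(\phi^x,\psi^x)$. Also $\sum_x\|\phi^x\|_2^2=\|\phi\|_2^2$.

Expand $\sum_x\|\psi^x\|_2^2$ as a sum over ordered pairs of columns in $\operatorname{supp}\psi_0$. Each column is paired with itself $M$ times. Distinct columns are paired only if they have the form $((z',y),o)$ and $((z',y'),o')$, with $y\ne y'$ and $o'=o+x(y-y')$. This equation determines $x$.

For a fixed first column and a fixed $y'$, the possible $o'$ lie in an interval of length less than $V$. Columns of $\operatorname{supp}\psi_0$ with the same $z$ have offsets more than $V$ apart. So each column has at most $M-1$ partners other than itself. Bounding each cross product by the mean of the two squares gives
$$\sum_x\|\psi^x\|_2^2\le2M\|\psi\|_2^2.$$
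Induction and Cauchy–Schwarz now yield
$$I(\phi,\psi_0)\le(2M)^{d/2}(1+V(d-1))^{h-j}\|\phi\|_2\|\psi\|_2.$$
Since $(1+V(d-1))^{h-j}+V(1+Vd)^{h-j-1}\le(1+Vd)^{h-j}$, adding (5) proves (4).

Finally, let $Q=\sum_{l=1}^R\phi_l\psi_l^{\mathsf T}$ with non-negative factors, and give every column offset zero. Since $Q$ vanishes at value $-\Delta$, each $(\phi_l,\psi_l)$ has order $0$. Non-negativity gives $\sum_l\|\phi_l\|_2^2\|\psi_l\|_2^2\le\|Q\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Summing the entries of value zero and applying (4),
$$\Delta^2M^D|Z|=\sum_lI(\phi_l,\psi_l)\le(2M)^{D/2}(1+VD)^h\sqrt R\,\|Q\|_F.$$
Each entry of $Q$ is at most $\Delta^2(1+VD)^2$, so $\|Q\|_F^2\le\Delta^4M^D|Z|(1+VD)^5$. The lemma follows with $\theta=2h+5$. Q.E.D.

The second lemma says that a face of the hull can act as a sequence of $K$ counters. Each counter selects one entry from a list of length $N$ and adds it to the SOC. The whole construction takes only $O(N)$ intervals.

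**Lemma 3.** *Suppose that $r\ge2$ and that Assumptions 1 and 2 hold. There are $\eta>0$, a level $s^\circ\in[\eta,C-\eta]$, and a pumping rate $a$, all depending only on the plant, with the following property. Fix $K\ge1$ and $A>0$. Let $\lambda_{jk}\in\Lambda$, for $j\in[K]$ and $k\in[N]$, satisfy*
$$\lambda_{j0}=0,\qquad|\lambda_{jk}|\le\frac{\eta}{32K},\qquad\|\lambda_{j,k+1}-\lambda_{jk}\|\le A.\tag{6}$$
*Then there are a horizon $T_0=O(N)$, with constant depending also on $K$ and $A$, and a number $\tau$ with $|s^\circ+\tau-(C-a)|\le\eta/32$, such that the following holds. Whenever $|s_0-s^\circ|\le\eta/8$, the polytope $P(T_0,s_0)$ has a face on which:*

1. *the schedules correspond bijectively to the tuples $\mathbf k=(k_0,\dots,k_{K-1})\in[N]^K$;*
2. *the indicator $\chi_{jk}$ of the event $k_j=k$ is an affine function of the schedule;*
3. *schedule $\mathbf k$ ends with SOC $s_0+\tau+\lambda(\mathbf k)$, where $\lambda(\mathbf k)=\sum_j\lambda_{j,k_j}$.*

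The proof is in the Appendix.

### 5.2. Main results

**Theorem 2.** *Consider a plant of rank $r$ that satisfies Assumptions 1 and 2. For every $\varepsilon>0$ and all sufficiently large $T$, there is an $s_0\in[0,C]$ such that*
$$\operatorname{xc}(P(T,s_0))\ge T^{r-\varepsilon}.$$

*Proof.* Suppose first that $r=1$. For any $s_0$, unit 1 can run for one interval at full power in at least one of its modes. The $T$ schedules that do so exactly once, together with the $T$ commitment variables of that mode, give an identity matrix in (F2). Hence $\operatorname{xc}\ge T-1$.

Now let $r\ge2$ and $K=2r-1$. The proof has three steps:

- choosing lists so that the final SOC tests whether $\mathbf k$ is a sequence of values of a polynomial,
- passing to a face indexed by vector polynomials, and
- finding the matrix of Lemma 2 on that face.

*Choosing the lists.* Let $\Phi$ be the $(r-1)\times K$ matrix of $r$-th differences:
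$$(\Phi\mathbf k)_i=\sum_{l=0}^r(-1)^l\binom rl k_{i-1+l},\qquad i=1,\dots,r-1.$$
Thus $\Phi\mathbf k=0$ exactly when $j\mapsto k_j$ agrees with a polynomial of degree less than $r$.

Since $\omega_1/\omega_r$ is irrational, there is an integer $E$ such that every real $x$ admits integers $0\le e\le E$ and $e'$ with $|x+e\omega_1+e'\omega_r|\le\eta/(32K)$. Put $\Gamma=KE+1$. For each $m\in\mathbb Z^{r-1}$, choose such integers so that
$$\zeta(m)=\Gamma\sum_{i=1}^{r-1}m_i\omega_i+e(m)\omega_1+e'(m)\omega_r$$
has absolute value at most $\eta/(32K)$, taking $e(0)=e'(0)=0$. Define $\lambda_{jk}=\zeta(k\Phi_j)$, where $\Phi_j$ is column $j$ of $\Phi$.

The difference $\lambda_{j,k+1}-\lambda_{jk}$ has bounded absolute value, and its first $r-1$ coordinates are bounded. So its last coordinate is bounded too. Hence (6) holds with $A$ depending only on the plant.

The first coordinate of $\lambda(\mathbf k)$ is $\Gamma(\Phi\mathbf k)_1$ plus an element of $[\Gamma]$. For $1<i<r$, its $i$-th coordinate is $\Gamma(\Phi\mathbf k)_i$. Also $|\lambda(\mathbf k)|\le\eta/32$. Two consequences follow.

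(a) The number $\lambda(\mathbf k)$ determines $\Phi\mathbf k$.

(b) On tuples with $\Phi\mathbf k=0$, it takes at most $A_1$ values, where $A_1$ depends only on the plant.

*Passing to a face.* Fix an integer $L\ge2$, and put $L_1=K^rL$, $B=2^rL_1$, and $N=B^D$. Encode $x\in[L_1]^D$ by $\langle x\rangle=\sum_{d=1}^Dx_dB^{d-1}\in[N]$. Consider the $L^{rD}$ vector polynomials
$$\xi(X)=\xi_0+\xi_1X+\dots+\xi_{r-1}X^{r-1},\qquad\xi_i\in[L]^D.$$
Each has $\xi(j)\in[L_1]^D$ for $j\in[K]$, and its tuple $k_j=\langle\xi(j)\rangle$ satisfies $\Phi\mathbf k=0$. By (b), some set $\Xi$ of at least $L^{rD}/A_1$ of these polynomials shares one value $\lambda(\mathbf k)=\lambda^*$.

Set $s_0=C-a-\tau-\lambda^*$, so that $|s_0-s^\circ|\le\eta/16$. For $T>T_0$, define a face $P^*$ of $P(T,s_0)$ by the following successive restrictions:

- the first $T_0$ intervals lie in the face of Lemma 3;
- $\chi_{jk}=0$ whenever $k$ is not the code of a vector in $[L_1]^D$;
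- interval $T_0+1$ only pumps at rate $a$, and all later intervals are off;
- $s_T=C$.

The schedules in $P^*$ are exactly the tuples of codes with $\lambda(\mathbf k)=\lambda^*$. They include the tuples from $\Xi$.

Take any schedule in $P^*$, and write $k_j=\langle x^{(j)}\rangle$. By (a), $\Phi\mathbf k=0$. Each row of this equation has the form $\sum_d\delta_dB^{d-1}=0$, where $\delta_d$ is an $r$-th difference of the $d$-th digits. Since $|\delta_d|<B$, every $\delta_d$ is zero. Therefore $x^{(j)}=\pi(j)$ for a polynomial $\pi:\mathbb R\to\mathbb R^D$ of degree less than $r$.

*Finding the matrix.* By Lagrange interpolation there are real numbers $\ell_j$ such that $q(L)=\sum_{j\in[K]}\ell_jq(j)$ for every polynomial $q$ of degree at most $2r-2$. Take $\Delta$ and $\theta$ from Lemma 2 with $M=L^r$, and define the affine functions
$$\Psi_{w,c}=\sum_{j\in[K]}\ell_j\sum_{x\in[L_1]^D}(w\cdot x-c+\Delta)^2\,\chi_{j,\langle x\rangle}.$$
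At the schedule with polynomial $\pi$,
$$\Psi_{w,c}=\sum_j\ell_j\,(w\cdot\pi(j)-c+\Delta)^2=(w\cdot\pi(L)-c+\Delta)^2.$$
So $\Psi_{w,c}\ge0$ on $P^*$. The map $\xi\mapsto\xi(L)$ sends $\Xi$ injectively into $[L^r]^D$. By (F1), (F2), and Lemma 2,
$$\operatorname{xc}(P(T,s_0))+1\ge\frac{L^{rD}}{A_1\,2^D(1+L^{2r}D)^\theta}.\tag{7}$$

Since $T_0=O(B^D)$, for each large $T$ we can take $D=\log T/\log B-O(1)$. With $L$ fixed, the logarithm of the right side of (7), divided by $\log T$, tends to
$$\frac{r\log L-\log2}{\log L+r\log(2K)}.$$
This exceeds $r-\varepsilon$ when $L$ is large enough. Q.E.D.

The proof tunes $s_0$ so that the selected schedules exactly fill the reservoir. No tuning is needed if the rates satisfy the following condition:

$$\text{for each }\varepsilon>0\text{ there is }c>0\text{ with }|\lambda|\ge c\,\|\lambda\|^{-(r-1)-\varepsilon}\text{ for all }\lambda\in\Lambda\setminus\{0\}.\tag{8}$$

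By the Borel–Cantelli lemma, (8) holds for Lebesgue-almost every $(\omega_1,\dots,\omega_r)$. This is the sense in which we use the word *generic*. Schmidt's theorem on linear forms [15] gives (8) whenever $\omega_1,\dots,\omega_r$ are real algebraic numbers that are linearly independent over $\mathbb Q$. So (8) holds for all plants with algebraic rates.

**Corollary 1.** *Under Assumptions 1 and 2 and condition (8), $\operatorname{xc}(P(T,s_0))=T^{r+o(1)}$ for every $s_0\in[0,C]$.*

*Proof.* Theorem 1 gives the upper bound, and the case $r=1$ was treated above. Let $r\ge2$. First use $O(1)$ prescribed intervals to bring the SOC within $\eta/8$ of $s^\circ$, by the steering procedure in the Appendix. Then run the counters from Theorem 2. By (6) and (8), distinct values of $\lambda(\mathbf k)$ differ by at least some $\delta=N^{-(r-1)-o(1)}$, and we may take $\delta\le\nu$.

We will append prescribed intervals that take the schedules with $\lambda(\mathbf k)=\lambda^*$ feasibly to a level $s^*\in(C-\delta,C]$. Schedules with larger $\lambda(\mathbf k)$ then overflow. So $s_T\le s^*$ is valid on the face, and making it tight selects the same tuples as before.

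We need a standard transference argument [6]. The body
$$\mathcal B_R=\{m\in\mathbb R^r:\ |m_i|\le R\ \ (i<r),\quad|m\cdot\omega|\le R^{-(r-1)}\}$$
has volume independent of $R$. By (8), its first successive minimum with respect to $\mathbb Z^r$ is at least $R^{-o(1)}$. Minkowski's second theorem bounds the product of the minima by a constant, so the last minimum is at most $R^{o(1)}$. Hence $\mathbb Z^r+R^{o(1)}\mathcal B_R=\mathbb R^r$.

Fix $\varepsilon>0$, take $R=N^{1+\varepsilon}$, and apply this to points on the last coordinate axis. For large $N$, every interval of length $\delta$ inside $[-2C,2C]$ then contains in its interior some $\lambda\in\Lambda$ with $\|\lambda\|\le N^{1+2\varepsilon}$.

Call a pumping rate, or the negative of a generating rate, a *step*. Each such $\lambda$ is an integer combination of steps with coefficients of size at most $W=O(N^{1+2\varepsilon})$. Take $W$ copies of every step, and add $O(W)$ further steps so that the sum lies in $[-\nu,\nu]$. Adding the coefficients of any such $\lambda$ leaves all multiplicities non-negative.

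Let $q=\lceil\nu/a\rceil$. A suitable $\lambda$ therefore gives a multiset of $O(W)$ steps that takes the selected schedules to a level $y\in(C-qa-\delta,\,C-qa]$. By Assumption 1, $\nu\le y\le C-\nu$. Perform a remaining positive step when the SOC is below $y$, a negative one when it is above $y$, and any remaining step when it equals $y$. The SOC stays in $[0,C]$. Finish by pumping $q$ times at rate $a$.

The horizon used is $O(N^{1+2\varepsilon})$ and (7) still holds. Since $\varepsilon$ is arbitrary, the result follows. Q.E.D.

A fixed plant with rational rates has $r=1$, but the constant in its $O(T)$ bound depends on the denominators. The next result shows that short rational data already force the larger sizes.

**Corollary 2.** *Consider a plant that satisfies Assumption 1 and whose $m\ge3$ distinct rates are linearly independent over $\mathbb Q$. For every $\varepsilon>0$ and all large $T$, one can change each of these rates by $O(1/T)$ and choose $s_0$ so that the rates and $C-s_0$ are integer multiples of $T^{-(m+2)}$ and $\operatorname{xc}(P(T,s_0))\ge T^{m-\varepsilon}$.*

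*Proof.* Each rate has $\Omega(T^{m+1})$ multiples of $T^{-(m+2)}$ within distance $\eta/(32T)$. Choose one independently and uniformly for each rate. A given non-trivial integer relation holds with probability $O(T^{-(m+1)})$. There are at most $(4T+1)^m$ relations with coefficients of size at most $2T$. For large $T$, some choice satisfies none of them.

Reuse the construction of Theorem 2, with the same modes and limits in each interval. Only one unit runs at a time, so the perturbation moves each SOC by at most $\eta/32$. By the choice of rates, two schedules have equal final SOC exactly when they did before. Adjust $s_0$ by at most $\eta/32$ so that the selected schedules again end at $C$.

The deviations from the original nominal levels in the Appendix are now at most $5\eta/32$. The argument there needs only that they be less than $\eta/4$. So the face contains the same tuples, and (7) holds. Q.E.D.

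The second bound of Theorem 1 is $O(T^m)$ for these plants, so this exponent is also tight.

### 5.3. Discussion

In [1], the difficulty of the model is traced to the combination of SOC limits, mutual exclusivity, and round-trip losses. For the exponent of formulation size, the deciding feature is the rank. The efficiencies matter only through the rates.

Mutual exclusivity does not affect the exponent when $r\ge3$. In that case the Appendix uses only choices between "off" and a single mode, so the lower bounds remain true if $u_{it}+v_{it}\le1$ is deleted. The proof of Theorem 1 also goes through unchanged. Thus ternary PSH has the same exponent. The integrality result for ternary units in [1, Section 4.3.3] concerns plants of rank one, where the exclusive model also has an extended formulation of linear size.

The lower bounds concern exact linear formulations of the whole hull. They do not exclude small approximate formulations, or small formulations that are exact for a restricted class of objectives. They are also asymptotic. The constants in Lemma 2 are very large, and the proofs give no useful number for a day-ahead horizon.

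## 6. Examples

Table 1 lists single-unit plants with $C=5$, $s_0=0$, and any $0<\alpha<\beta$. Their rates are algebraic and they satisfy Assumptions 1 and 2, so Corollary 1 applies.

**Table 1.** Size of the smallest convex hull formulation.

| Plant | $\alpha\underline p$ | $\alpha\overline p$ | $\beta\underline g$ | $\beta\overline g$ | Size |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $0$ | $1$ | $\Theta(T)$ |
| 2 | $1$ | $1$ | $1/\sqrt2$ | $1$ | $T^{2+o(1)}$ |
| 3 | $1/\sqrt3$ | $1$ | $1/\sqrt2$ | $1$ | $T^{3+o(1)}$ |
| 4 | $1$ | $1$ | $1/\sqrt3$ | $1/\sqrt2$ | $T^{3+o(1)}$ |
| 5 | $1/\sqrt2$ | $1$ | $1/\sqrt5$ | $1/\sqrt3$ | $T^{4+o(1)}$ |

Plants 1–3 satisfy Assumptions 1–3 of [1]. By Corollary 2 of that paper, its linear-size relaxation attains the standalone optimum at all positive prices. For Plant 3, extending this exactness to all linear objectives requires essentially cubic size. Plant 4 has a fixed-power pump. Plant 5 has the largest exponent possible for a fixed single unit.

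For multi-turbine reservoirs satisfying Assumption 1, generic limits give size $T^{4n+o(1)}$, or $T^{3n+o(1)}$ with fixed-power pumps. Adding a copy of an existing unit leaves the rank, and hence the exponent, unchanged.

## 7. Conclusion and future work

Under Assumptions 1 and 2, and for the worst initial SOC, the smallest linear formulation of the convex hull of a fixed plant has size $T^{r+o(1)}$. A network over SOC levels attains this exponent, and no choice of valid inequalities or auxiliary variables lowers it.

The following questions remain open:

- What is the exponent when $r=2$ and every lower limit is zero or equals its upper limit? This case includes a battery whose two rates have an irrational ratio. Our bounds are only $\Omega(T)$ and $O(T^2)$.
- What happens when $C\le4\nu$, or when $C/\nu$ grows with $T$?
- Can the factor $T^{o(1)}$ be reduced to a power of $\log T$?

## Appendix. Proof of Lemma 3

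The construction keeps every schedule close to one of two *nominal levels*, called *running* and *stopped*. The upper SOC limit lets a running schedule stop but prevents a stopped one from restarting. The time at which a schedule stops selects the list entry.

**Switches.** A *forced* interval runs one prescribed unit at one prescribed limit, with all other units off. A *switch* is an interval in which all units but one are off and that unit has two options, of one of these types:

- off, or pump at a prescribed rate;
- generate at a prescribed rate, or off;
- generate at a prescribed rate, or pump at a prescribed rate.

Each of these restrictions makes valid inequalities from (1)–(2) tight, so it defines a face. The two options of a switch change the SOC by $e^-$ and $e^+$, where $-\nu\le e^-<e^+\le\nu$. Its *size* is $e^+-e^-$. The indicator of choosing $e^+$ is $u_{it}$ or $1-v_{it}$, and so is affine.

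If $r\ge3$, let $F$ be the set of rates, which are the sizes of the first two types. If $r=2$, let $F$ be the set of sizes of all three types. In both cases $F$ generates $\Lambda$. Put $\mu=\max F\le2\nu$ and $G=\{\pm f:f\in F\setminus\{\mu\}\}$. We claim that

$$\text{for each }f\in G\text{ there is }f''\in G\text{ with }f''\not\equiv\pm f\pmod\mu.\tag{9}$$

Otherwise $F\subseteq\{|f|,\mu-|f|,\mu\}$, which is impossible if $r\ge3$. If $r=2$, Assumption 2 gives a unit with rates $b_1<b_2$ in one mode and a rate $b_0$ in the other. Then $F$ contains both chains $b_1<b_2<b_0+b_2$ and $b_0<b_0+b_1<b_0+b_2$. If $|F|\le3$, the chains coincide. This gives $F=\{b_0,2b_0,3b_0\}$ and $r=1$, a contradiction.

**Constants.** Choose $\eta>0$ so small that:

- $C\ge4\nu+2\eta$, and
- every sum of one or two elements of $G$ either lies in $\mu\mathbb Z$ or is at distance at least $2\eta$ from it.

In particular, $F\setminus\{\mu\}\subseteq[2\eta,\mu-2\eta]$. Put
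$$J=[C-2\nu-\eta,\ C-\eta/4],\qquad s^\circ=C-\nu-\eta/2.$$

**Steering.** Since $r\ge2$, some pumping rate $a$ and some generating rate $b$ have an irrational ratio. Given a target in $J$, choose an interval $[x,x+a+b]\subseteq J$ that contains it. Starting from any level in $[0,C]$, add $a$ when the level is below $x+b$, and otherwise subtract $b$.

The level moves monotonically into $[x,x+a+b)$ and then follows an irrational rotation of that interval. It therefore comes within any fixed tolerance of the target in a number of forced intervals that is bounded independently of the start and the target. A level that starts in $J$ stays in $J$.

**Stages.** Let $H$ be the higher nominal level. Let the *gap* $\gamma$ be the stopped level minus the running level. We maintain $H\in J$ and $|\gamma|<\mu$, so both levels lie in $[\eta,C-\eta/4]$. The *deviation* of a schedule is its SOC minus its nominal level. It will always be less than $\eta/4$ in absolute value, which ensures feasibility. Forced intervals move both levels and all schedules equally.

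A *stage* has three parts:

1. Steer $H$ to within $\eta/4$ of $s^\circ$.
2. Apply a switch of size $f\in F$. The higher nominal level takes $e^-$, and the lower takes an option specified below.
3. Steer the new $H$ into $[C-\eta/2,\,C-\eta/4]$.

The switch changes $H$ by at most $\nu$, so $H$ stays in $J$. A stage takes $O(1)$ intervals.

Suppose that $|\gamma|\ge\eta$ before the switch. Then *no schedule at the higher level can choose $e^+$*. To see this, note that $H+e^+$ exceeds both new nominal levels by at least $\min\{f,|\gamma|\}\ge\eta$. At the end of the stage, such a schedule would have SOC greater than $C-\eta/2+\eta-\eta/4>C$.

We first restrict to the face defined by all the forced intervals and switches. We then impose the equalities described below, in time order. Each makes tight an inequality that is valid on the current face, so the result is again a face. Throughout, the indicator of being at the running level will be an affine function of the schedule.

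**Folds.** A *fold* is a stage in which the lower nominal level takes $e^+$. By the observation above, the indicator of choosing $e^+$ is at most the indicator of being at the lower level. We impose equality. Every schedule then follows its own nominal level, with unchanged deviation, and the gap becomes
$$\gamma-f\operatorname{sgn}\gamma\in(-\mu,\mu).$$
A fold of size $\mu$ reverses the sign of the gap and preserves it modulo $\mu$. So at most two folds add any chosen element of $G$ to the gap modulo $\mu$.

**Moving the gap.** Call a number *safe* if its distance from $\mu\mathbb Z$ is at least $\eta$. Let $\gamma,\gamma'\in(0,\mu)$ be safe, with $\gamma'-\gamma\in\Lambda$ and $\|\gamma'-\gamma\|\le A$. We show that $O(1)$ folds lead from $\gamma$ to $\gamma'$ through safe gaps.

Since $F$ generates $\Lambda$, there is a walk of bounded length from $\gamma$ to $\gamma'$ on $\mathbb R/\mu\mathbb Z$ with increments in $G$. Suppose that it visits an unsafe point $x$. By the choice of $\eta$, adding to $x$ a sum of one or two elements of $G$ gives a safe point, unless that sum lies in $\mu\mathbb Z$. In particular, the neighbors $x+f$ and $x+f'$ of $x$ on the walk are safe.

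If $f+f'\notin\mu\mathbb Z$, replace $x$ by $x+f+f'$. Otherwise take $f''$ from (9), and use the detour
$$x+f,\quad x+f+f'',\quad x+f'',\quad x+f''+f',\quad x+f'.$$
All the new points are safe and all the new increments lie in $G$. Doing this at each unsafe point gives a safe walk of bounded length. Implement it by folds, adding a last fold of size $\mu$ if the gap ends negative.

**Counters.** Let $f_0$ be the smallest rate. Since $r\ge2$, we have $f_0<\nu\le\mu$. By (6), every number $f_0-\lambda_{jk}$ is safe and lies in $(0,\mu)$.

Before each counter, all schedules share one nominal level, which initially is $s^\circ$. To start counter $j$, steer this level to within $\eta/4$ of $s^\circ$ and call it the running level. Define the stopped level to be $f_0$ higher. Then $H\in J$ and $\gamma=f_0-\lambda_{j0}$.

For $k=0,\dots,N-1$, use folds to bring the gap to $f_0-\lambda_{jk}$, and then perform an *exit*. This is a stage of size $f_0$ in which both nominal levels take $e^-$. Let $\chi_{jk}$ be the indicator of choosing $e^+$ at this exit.

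A stopped schedule is at the higher level, so it cannot choose $e^+$. A running schedule may take either option. If it takes $e^+$, it gains $f_0=\gamma+\lambda_{jk}$ relative to the running level. We then regard it as stopped, with its deviation increased by $\lambda_{jk}$.

The indicator of running is thus one minus the sum of the $\chi_{jk}$ so far in this counter, which is affine as required. The inequality $\sum_k\chi_{jk}\le1$ is valid, and we impose equality. Every schedule now stops at exactly one exit $k_j$, and the stopped level becomes the shared nominal level.

**Completing the proof.** Run the $K$ counters in order, and then steer the nominal level to within $\eta/32$ of $C-a\in J$. Write this final level as $s^\circ+\tau$. There are $KN$ exits, each preceded by $O(1)$ folds, so the horizon is $T_0=O(N)$.

Every schedule on the resulting face is determined by its tuple of exits $\mathbf k$. At any time, its deviation is $s_0-s^\circ$ plus at most $K$ list entries. This is at most $\eta/8+\eta/32<\eta/4$ in absolute value, as was required. The same bound shows that every tuple $\mathbf k$ gives a feasible schedule. Its final SOC is $s_0+\tau+\lambda(\mathbf k)$. Q.E.D.
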